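# Exact Bandwidth Thresholds and Error Exponents for Kernel-based On-policy Policy Evaluation with Signed Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma & Powell (2010) prove uniform convergence of kernel-smoothed policy evaluation when the kernel is non-negative and the sample size $m$ and bandwidth $h$ satisfy $mh^{2d+2}\to\infty$. We determine how far both requirements can be relaxed. We consider stationary Doeblin chains on the $d$-dimensional torus with bounded contributions, a positive $C^s$ invariant density and a $C^s$ value function, where $s\ge1$. The kernel $K$ is smooth, compactly supported and of order at least $s$, the discount factor satisfies $\gamma\sup|\hat K|<1<\gamma\int|K|$, and $h=m^{-a}$ with $0<a<1/d$.

Let $p^*>2$ be the exponent at which convolution with $\gamma K$ has norm one on $L^{p^*}$. Up to arbitrarily small powers of $m$, the worst-case uniform error is
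$$h^{s-d/p^*}+(mh^d)^{-1/2}+(mh^{d+d/p^*})^{-1}$$
whenever this expression tends to zero. When it tends to infinity, the algorithm diverges on some problem. The last term can cause divergence even when the value function is identically zero and the number of observations in each window grows polynomially. All the examples have Lipschitz transitions and contributions and a uniform invariant measure.

## 1 Introduction

We study the limits of kernel smoothing as a method of evaluating a policy from one on-policy trajectory. Ma & Powell (2010) solve a smoothed Bellman equation around the post-decision state. Their theorem 4.1 gives convergence in the sup norm, which is what their analysis of policy iteration requires. It assumes a non-negative kernel and $mh^{2d+2}\to\infty$.

Their other smoothing algorithm regresses finite horizon rewards and admits higher order kernels, which reduce bias but take negative values. It is natural to use such kernels in the Bellman equation too, since on-policy sampling keeps that equation contractive in $L^2$. Ma & Powell warn, however, against confusing $L^2$ and sup norm errors in their discussion of Xu et al. (2007).

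This paper finds the exact cost of passing between the two norms for their algorithm. Under assumptions 2.1 and 2.2, which formalize the setting of the abstract, write $\theta=1/p^*$ and
$$\rho=\min\{\rho_1,\rho_2,\rho_3\},\qquad \rho_1=a(s-d\theta),\quad \rho_2=\frac{1-ad}{2},\quad \rho_3=1-ad-ad\theta. \tag{1}$$
Suppose $\gamma\int|K|>1$. If $\rho>0$, the worst-case error exponent is exactly $\rho$. If $\rho<0$, the algorithm can diverge. This has three consequences.

- The bandwidth threshold for uniform consistency is $a=1/(d+d\theta)$, provided $s>d\theta$. For regression it is $a=1/d$. Between the two, the estimate can diverge although $V\equiv0$.
- For Lipschitz value functions in dimension $d\ge3$, non-negativity can be weakened to $\gamma\|K*\cdot\|_{L^d\to L^d}<1$. If this quantity exceeds one, every $a\in(0,1/d)$ fails.
- If $\sigma=s-d\theta>0$, the best exponent is $\sigma/(d+\max\{2\sigma,s\})$. It changes form at $s=2d\theta$.

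The term $\rho_3$ does not come from approximation error. Reusing one trajectory creates a bias of order $1/(mh^d)$, which is ordinarily negligible beside the noise $(mh^d)^{-1/2}$. We show that the smoothed Bellman equation can multiply this bias by $h^{-d\theta}$, while it does not amplify the noise in this way.

Ormoneit & Sen (2002) introduce kernel-based reinforcement learning with non-negative weights, which give sup norm contraction as in Gordon (1995). The on-policy $L^2$ contraction is due to Tsitsiklis & Van Roy (1997), and Duan et al. (2021) obtain optimal $L^2$ rates for kernel least squares temporal differences.

Chen & Qi (2022) is the closest work on uniform rates. Their sieve estimators attain the regression exponent $s/(2s+d)$ of Stone (1982) under conditions that include a bounded transition density. We do not assume one, since a post-decision state may have components that move without noise. Amortila et al. (2023) study population approximation factors for linear policy evaluation, and Maran & Szepesvári (2026) study sup norm amplification in regression. Mannor et al. (2007) compute second order biases of value estimates on finite state spaces. To our knowledge, none of these works gives (1) or the bandwidth threshold.

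Section 2 gives the model and tools. Section 3 proves the upper bound. Section 4 constructs a chain that amplifies errors at nearly the largest possible rate, and section 5 derives the lower bounds. Section 6 concludes.

## 2 Mathematical preliminaries

### 2.1 The post-decision chain

For a fixed policy, the post-decision states $X_0,X_1,\dots$ form a Markov chain with transition kernel $P$. The state space is the torus $\mathbb R^d/\mathbb Z^d$, identified with $[-\frac12,\frac12)^d$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|_p$ for Lebesgue norms.

We observe $Z_i=(X_i,X_{i+1},R_i)$ for $0\le i<m$, where $R_i=r(X_i,X_{i+1})+\varepsilon_i$. With $\bar r(x)=\int r(x,y)P(x,dy)$ and $\gamma\in(0,1)$, the value function solves $V=\bar r+\gamma PV$. Fix $s\ge1$. The class $C^s$ consists of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$. In particular, $s=1$ means Lipschitz.

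**Assumption 2.1 (Problem)**

a. There are $\eta_0>0$ and a probability measure $\nu_0$ with $P(x,\cdot)\ge\eta_0\nu_0$ for all $x$. The chain starts from its invariant measure $\mu$.

b. The measure $\mu$ has a positive density $f\in C^s$, and $V\in C^s$.

c. The function $r$ is bounded. The $\varepsilon_i$ are bounded, centered, i.i.d. and independent of the chain. They may be zero.

**Definition 2.1 (Regular problem)** *A problem satisfying assumption 2.1 is regular if $f\equiv1$, $r$ is Lipschitz, and $\operatorname{Lip}(Pg)\le C\operatorname{Lip}(g)$ for some $C$ and all Lipschitz $g$.*

Remark: Ma & Powell use a cube and describe the dynamics by a transition function. We use the torus to remove boundary effects and state assumptions directly on $P$.

### 2.2 Kernel smoothing and the critical exponent

Let $K_h=h^{-d}K(\cdot/h)$, $S_hg=K_h*g$ and $S=S_1$. The estimate of Ma & Powell (2010, equations (14) and (16)) solves
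$$\hat V(x)=\frac{\sum_{i<m}K_h(x-X_i)\,\big(R_i+\gamma\hat V(X_{i+1})\big)}{\sum_{i<m}K_h(x-X_i)}. \tag{2}$$
Let $N(p)$ be the norm of $S$ on $L^p(\mathbb R^d)$. Then $N(\infty)=\int|K|$ and $N(2)=\sup|\hat K|$, where $\hat K$ is the Fourier transform.

**Assumption 2.2 (Kernel and bandwidth)** *The kernel is $C^\infty$, is supported in $[-1,1]^d$ and has integral one. Its moments of positive order less than $s$ vanish, and $\gamma N(2)<1$. The bandwidth is $h=m^{-a}$ with $0<a<1/d$.*

By the Riesz–Thorin theorem, $\log N(p)$ is convex in $1/p$. It is lower semicontinuous, being a supremum over simple test functions, and hence continuous. If $\gamma N(\infty)>1$, there is therefore a unique $p^*\in(2,\infty)$ with $\gamma N(p^*)=1$. We have $\gamma N(p)<1$ on $[2,p^*)$ and $\gamma N(p)>1$ for $p>p^*$. If $\gamma N(\infty)\le1$, we put $p^*=\infty$, and again $\gamma N(p)<1$ on $[2,p^*)$. In both cases $\theta=1/p^*\in[0,\frac12)$.

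### 2.3 Probabilistic tools

Constants $C$ do not depend on $m$. Put
$$\delta=(mh^d)^{-1/2},\qquad \ell=\lceil\log^2m\rceil.$$
An event holds *with overwhelming probability* if its complement has probability $O(m^{-D})$ for every $D$. We write $Y\prec Y'$ if, for every $\epsilon>0$, $Y\le m^\epsilon Y'$ with overwhelming probability. For variables bounded by a power of $m$, the exceptional events have a negligible effect on all moments.

We use two published inequalities. First, let $F$ be a function of finitely many independent variables, and let $F^{[i]}$ be its value after the $i$-th variable is replaced by an independent copy. Theorem 2 of Boucheron et al. (2005) and Jensen's inequality give, for $q\ge2$,
$$\|F-\mathbb EF\|_{L^q}\le C_q\Big\|\Big(\sum_i(F-F^{[i]})^2\Big)^{1/2}\Big\|_{L^q}. \tag{3}$$

Second, let $Y_1,\dots,Y_n$ be i.i.d. operators of rank at most one on a separable Hilbert space. Suppose $\|Y_1\|$, $\|\mathbb EY_1Y_1^*\|$ and $\|\mathbb EY_1^*Y_1\|$ are at most $v$, where $v\ge1$. For $t\ge\sqrt{2nv}+v$,
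$$\mathbb P\Big(\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|>t\Big)\le16v\exp\Big(-\frac{t^2}{4nv+2vt}\Big). \tag{4}$$
This is theorem 7.3.1 of Tropp (2015), applied to finite dimensional compressions. The variance bounds are $n(\mathbb EY_1Y_1^*+v\Pi)$ and $n(\mathbb EY_1^*Y_1+v\Pi)$, where $\Pi$ is a rank one projection.

## 3 Convergence of policy evaluation with signed kernels

Assumptions 2.1 and 2.2 hold throughout this section, and $m$ is large.

### 3.1 The population equation

Let $f_h=K_h*f$, $S_h^\mu g=K_h*(fg)/f_h$ and $T=S_h^\mu P$. The population version of (2) is $V_h=S_h^\mu\bar r+\gamma TV_h$. The following argument is the $L^p$ perturbation method familiar from Meyers (1963).

**Lemma 3.1 (Resolvent bounds)** *For $2\le p<p^*$, the operator $\mathcal R=(I-\gamma T)^{-1}$ exists and satisfies*
$$\|\mathcal Rg\|_p\le C\|g\|_p,\qquad \|\mathcal Rg\|_\infty\le\|g\|_\infty+Ch^{-d/p}\|g\|_p. \tag{5}$$
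*Moreover, $V_h-V=\mathcal R(S_h^\mu V-V)$ and $\|S_h^\mu V-V\|_\infty\le Ch^s$.*

Proof:

By invariance and Jensen's inequality, $P$ has norm one on $L^p(\mu)$. On the torus $S_h$ has norm at most $N(p)$, as one sees by cutting off periodic functions to large cubes in $\mathbb R^d$. The operator $f^{1/p}S_h^\mu f^{-1/p}$ has kernel $K_h(x-y)(1+O(h))$. Hence $\gamma T$ has norm at most $\gamma N(p)+O(h)$ on $L^p(\mu)$, and the Neumann series gives the first bound.

The second follows from $\mathcal R=I+\gamma T\mathcal R$ and Hölder's inequality. The identity for $V_h-V$ follows from Bellman's equation. Finally, Taylor's theorem gives $K_h*(fV)=fV+O(h^s)$ and $f_h=f+O(h^s)$. ∎

### 3.2 The sample equation

Let $\mathcal H$ be the Sobolev space with norm
$$\|g\|_{\mathcal H}^2=\sum_{|\mathbf i|\le d}h^{2|\mathbf i|}\|\partial^{\mathbf i}g\|_2^2,$$
where $|\mathbf i|$ is the order of the derivative. The *window* at $y$ is $\{x:|x-y|\le h\}$. Let $[g]_y$ be $h^{-d/2}$ times the same norm computed over this window, and let $[g]=\sup_y[g]_y$. The Sobolev inequality on a cube gives
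$$|g(y)|\le C[g]_y\le Ch^{-d/2}\|g\|_{\mathcal H}.$$
Call a family of points $(y_i)$ *well spread* if each window contains at most $C_1mh^d$ of them, where $C_1$ is a large fixed constant. For such a family,
$$\frac1m\sum_i[g]_{y_i}^2\le C\|g\|_{\mathcal H}^2. \tag{6}$$

For $z=(y,y',R)$ define
$$A_zg=K_h(\cdot-y)\big(g-\gamma g(y')\big),\qquad \Psi_z(g)=RK_h(\cdot-y)-A_zg.$$
Both functions are supported in the window at $y$. By the product rule,
$$\|A_zg\|_{\mathcal H}\le Ch^{-d/2}([g]_y+[g]_{y'}),\qquad \|\Psi_z(g)\|_{\mathcal H}\le Ch^{-d/2}(1+[g]). \tag{7}$$
Let $\hat A$, $\hat f$ and $\hat r$ be the sample averages of $A_{Z_i}$, $K_h(\cdot-X_i)$ and $R_iK_h(\cdot-X_i)$. When $\hat f>0$, every solution of (2) is smooth, and (2) is equivalent to $\hat A\hat V=\hat r$, that is, to $\sum_i\Psi_{Z_i}(\hat V)=0$.

The mean operator is $A=f_h(I-\gamma T)$. Multiplication by $1/f_h$ is uniformly bounded on $\mathcal H$, and $T:L^2\to\mathcal H$ is uniformly bounded by Young's inequality. Since $\mathcal R=I+\gamma T\mathcal R$, we have $\|A^{-1}\|\le C_0$ on $\mathcal H$ for some constant $C_0$.

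We generate the data from independent variables $U_0=X_0,U_1,\dots,U_m$. For $i\ge1$, $U_i$ contains $\varepsilon_{i-1}$, a uniform random number used to draw $X_i$, and a coin with heads probability $\eta_0$. On heads, $X_i$ is drawn from $\nu_0$ without reference to $X_{i-1}$.

A superscript $[i]$ denotes the result of resampling $U_i$. With overwhelming probability there is no run of $\ell$ tails, and then $Z_l^{[i]}=Z_l$ unless $i-1\le l\le i+\ell$. Indices outside the sample are always omitted.

**Lemma 3.2 (Concentration)** *With overwhelming probability, $(X_i)_{i\le m}$ and all the families $(X^{[i]}_{i+t})_i$, $-1\le t\le\ell$, are well spread. Also,*
$$\|\hat f-f_h\|_\infty+\|\hat r-\mathbb E\hat r\|_{\mathcal H}+\|\hat A-A\|\prec\delta.$$

Proof:

For each $i>\ell$, restart the chain at time $i-\ell-1$ from a fresh draw of $\mu$, keeping the subsequent driving variables. This produces versions of $Z_i$ and $X_{i+t}^{[i]}$ with the correct marginal laws. They equal the originals unless there is a run of $\ell$ tails. Along each residue class modulo $5\ell$ they are i.i.d.

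Apply Bernstein's inequality in each class. For a scalar function $Y$ with $|Y|\le Ch^{-d}$ and $\mathbb EY^2\le Ch^{-d}$, the sample average deviates from its mean by $\prec\delta$. Indicators of cubes, multiplied by $h^{-d}$, give the first claim.

The same bound applies to $h^{|\mathbf i|}\partial^{\mathbf i}K_h(x-y)$, with or without the factor $R$. It is uniform in $x$ by a net of polynomial size. This controls $\hat f$, $\hat r$ and the part of $\hat A$ that multiplies by $\hat f$.

The remaining part of $\hat A$ averages the rank one operators $Y_zg=K_h(\cdot-y)g(y')$. They satisfy
$$\|Y_zg\|_{\mathcal H}\le Ch^{-d/2}[g]_{y'},\qquad \|Y_z^*g\|_{\mathcal H}\le Ch^{-d/2}[g]_y.$$
Since $\mathbb E[g]_{X_0}^2\le C\|g\|_{\mathcal H}^2$, inequality (4) applies in each class with $v=Ch^{-d}$. ∎

Let $\mathcal G$ be the event that $(X_i)_{i\le m}$ is well spread, $\hat f\ge\frac12\min f$ and $\|\hat A^{-1}\|\le2C_0$. It has overwhelming probability. On $\mathcal G$, equation (2) has a unique solution and $\|\hat V\|_{\mathcal H}\le C$. Differentiating (2) gives
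$$[\hat V]+h\operatorname{Lip}(\hat V)\le C(1+\|\hat V\|_\infty)\le Ch^{-d/2}. \tag{8}$$
For the analysis, set $\hat V=0$ off $\mathcal G$. This does not affect statements in probability. Define
$$\bar V=\mathbb E\hat V,\qquad M=1+\|\bar V\|_\infty.$$

**Lemma 3.3 (Fluctuations)** $\|\hat V-\bar V\|_\infty\prec\delta M$.

Proof:

With overwhelming probability, for every $i$,
$$\hat A(\hat V-\hat V^{[i]})=\frac1m\sum_{l=i-1}^{i+\ell}\big(\Psi_{Z_l}-\Psi_{Z_l^{[i]}}\big)(\hat V^{[i]}).$$
Fix $x$, and let $w\in\mathcal H$ represent the functional $g\mapsto(\hat A^{-1}g)(x)$. It does not depend on $i$, and $\|w\|_{\mathcal H}\le Ch^{-d/2}$. By (7), (8) and the support of $\Psi_z$,
$$|\hat V(x)-\hat V^{[i]}(x)|\le\frac Cm\big(1+\|\hat V^{[i]}\|_\infty\big)\sum_{l=i-1}^{i+\ell}\big([w]_{X_l}+[w]_{X_l^{[i]}}\big).$$
Because $[w]\le Ch^{-d}$ and $\ell\delta^2\to0$, this first shows that $1+\|\hat V^{[i]}\|_\infty\le2(1+\|\hat V\|_\infty)$. The Cauchy–Schwarz inequality and (6) then give
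$$\sum_i|\hat V(x)-\hat V^{[i]}(x)|^2\le C\ell^2\delta^2(1+\|\hat V\|_\infty)^2.$$

Apply (3) at each point of a grid of mesh $m^{-3}$, and use (8) between grid points. The $L^q$ norm $y_q$ of the random variable $\|\hat V-\bar V\|_\infty$ satisfies
$$y_q\le C_qm^{3d/q}\ell\delta\,(M+y_q).$$
For large fixed $q$ the coefficient tends to zero, so $y_q\le2C_qm^{3d/q}\ell\delta M$. Since $q$ is arbitrary, Markov's inequality finishes the proof. ∎

We treat the mean by a leave-out argument, in the spirit of Bousquet & Elisseeff (2002). The second part of the next lemma will be used for the lower bound.

**Lemma 3.4 (Sampling bias)** *Let $b=A(\bar V-V_h)$. Then $\|b\|_\infty\prec\delta^2M$. If $f\equiv1$ and $V\equiv0$, put $\Gamma_y=\mathcal RK_h(\cdot-y)$ and*
$$b_0(x)=\frac1m\sum_{t=0}^{\ell}\mathbb E\Big[R_0K_h(x-X_t)\big(\gamma\Gamma_{X_0}(X_{t+1})-\Gamma_{X_0}(x)\big)\Big]. \tag{9}$$
*Then $\|b_0\|_\infty\le C\ell\delta^2$ and $\|b-b_0\|_2\prec\delta^3$.*

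Proof:

Form $\hat A^{(i)}$ and $\hat r^{(i)}$ by deleting the terms with $|l-i|\le\ell$, keeping the factor $1/m$. By (7), $\|\hat A^{(i)}-\hat A\|\le C\ell\delta^2$. Let $\hat V^{(i)}=(\hat A^{(i)})^{-1}\hat r^{(i)}$ if the inverse has norm at most $4C_0$, and zero otherwise.

By assumption 2.1.a, the joint law of $Z_i$ and the retained observations is within $2(1-\eta_0)^\ell$ in total variation of the product of their laws. With $\Psi(g)=\mathbb E\Psi_{Z_0}(g)=A(V_h-g)$, it follows that $\mathbb E(\Psi_{Z_i}-\Psi)(\hat V^{(i)})$ is smaller than every power of $m$. On $\mathcal G$ we have $A(\hat V-V_h)=\frac1m\sum_i(\Psi_{Z_i}-\Psi)(\hat V)$. Thus, up to a negligible error,
$$b=-\frac1m\sum_i\mathbb E\big[(A_{Z_i}-A)(\hat V-\hat V^{(i)})\big]. \tag{10}$$
With overwhelming probability,
$$\hat V-\hat V^{(i)}=\frac1m(\hat A^{(i)})^{-1}\sum_{|l-i|\le\ell}\Psi_{Z_l}(\hat V). \tag{11}$$
By (7), (8) and lemma 3.3, the sup norm of (11) is $\prec\delta^2M$.

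We have $|(A_z-A)g|(x)\le C(1+|K_h(x-y)|)\|g\|_\infty$. For well spread states, the Schur test therefore gives
$$\Big\|\frac1m\sum_i(A_{Z_i}-A)g_i\Big\|_p\le C\Big(\frac1m\sum_i\|g_i\|_\infty^p\Big)^{1/p},\qquad p\in\{2,\infty\}, \tag{12}$$
with the maximum on the right when $p=\infty$. This proves the first claim.

Now let $f\equiv1$ and $V\equiv0$. Then $\bar r=0$, so lemma 3.2 gives $\|\hat V\|_{\mathcal H}\prec\delta$. In (11), replace the inverse by $A^{-1}=\mathcal R$ and drop the terms $A_{Z_l}\hat V$. We obtain
$$\hat V-\hat V^{(i)}=\frac1m\sum_{|l-i|\le\ell}R_l\Gamma_{X_l}+g_i,\qquad \|g_i\|_\infty\prec\delta^3+\delta^2\sum_{|l-i|\le\ell}\big([\hat V]_{X_l}+[\hat V]_{X_{l+1}}\big).$$
By (6) and (12), the $g_i$ contribute $\prec\delta^3$ to (10) in $L^2$.

Each $R_l$ has mean zero given $X_0,\dots,X_l$. In the main term, the part containing $A$ and the terms with $l>i$ therefore vanish. The terms with $l=i-t$ give (9) with additional factors $1-t/m$. Since $\|\Gamma_y\|_\infty\le Ch^{-d}$, each expectation in (9) is $O(h^{-d})$. This bounds $b_0$ and allows those factors to be dropped. ∎

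**Theorem 3.1 (Upper bound)** *Under assumptions 2.1 and 2.2, $\|\hat V-V\|_2\prec h^s+\delta$ and*
$$\|\bar V-V_h\|_\infty\prec Mm^{-\rho_3},\qquad \|\hat V-\bar V\|_\infty\prec Mm^{-\rho_2}. \tag{13}$$
*If $\rho>0$, then $M$ is bounded and $\|\hat V-V\|_\infty\prec m^{-\rho}$.*

Proof:

We have $\hat A(\hat V-V_h)=(\hat r-\mathbb E\hat r)-(\hat A-A)V_h$ and $\|V_h\|_{\mathcal H}\le C$. Lemmas 3.1 and 3.2 give the $L^2$ bound.

Next, $\bar V-V_h=\mathcal R(b/f_h)$. Lemma 3.4 and (5), with $p\uparrow p^*$, give the first part of (13). The second is lemma 3.3.

In the same way, lemma 3.1 gives $\|V_h-V\|_\infty\prec m^{-\rho_1}$. If $\rho>0$, then $M\le C+o(1)M$, and the three error bounds add up to the claim. ∎

For a non-negative kernel, $\theta=0$. In our setting the admissible range thus grows from $a<1/(2d+2)$ to $a<1/d$.

## 4 A Lipschitz chain that amplifies local errors

Suppose assumption 2.2 holds and $\gamma\int|K|>1$. Fix $p\in(p^*,\infty)$. We construct one chain that can amplify an error by $h^{-d/p}$ at every small bandwidth. Write $\langle g\rangle_J$ for the average of $g$ over a set $J$.

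### 4.1 A finite amplifier

Since $\gamma N(p)>1$ and step functions are dense, there are congruent cubes $J_1,\dots,J_n\subset\mathbb R^d$ with disjoint interiors such that the matrix $(\langle S1_{J_l}\rangle_{J_i})_{i,l}$ has $p$-norm greater than $1/\gamma$.

Approximate $1_{J_l}$ by a Lipschitz function $0\le\psi_l\le1$ supported inside $J_l$, and put $B_{il}=\langle S\psi_l\rangle_{J_i}$. For close approximations and small $\eta\in(0,1)$, the number $\beta=\gamma(1-\eta)$ satisfies
$$\beta\|B\|_p>1,\qquad \beta\|B\|_2\le\gamma N(2)<1.$$
The next lemma uses the tensor power trick and the method of types.

**Lemma 4.1 (Gain between two sets)** *There are integers $k\ge1$ and $L\ge2$, and nonempty sets $E,F\subset\{1,\dots,n\}^k$ invariant under permutations of coordinates, such that $|E|\le L^d|F|$ and*
$$G=\frac{\beta^k}{|F|}\,1_F^{\mathsf T}B^{\otimes k}1_E\quad\text{satisfies}\quad|G|>L^{d/p}.$$

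Proof:

Let $p'$ be conjugate to $p$. Choose $\|\mathbf u\|_p=\|\mathbf v\|_{p'}=1$ with $\mathbf v^{\mathsf T}B\mathbf u=\|B\|_p$. Partition the words of length $k$ by their letter counts. There are at most $(k+1)^n$ classes. On a class $E$, the vector $\mathbf u^{\otimes k}$ is constant with modulus at most $|E|^{-1/p}$, and the analogous statement holds for $\mathbf v^{\otimes k}$.

Expand $(\mathbf v^{\otimes k})^{\mathsf T}B^{\otimes k}\mathbf u^{\otimes k}=\|B\|_p^k$ over pairs of classes. For some pair, with $\Delta=|E|/|F|$,
$$|G|\ge(k+1)^{-2n}(\beta\|B\|_p)^k\Delta^{1/p}.$$
For large $k$ this exceeds $2^d\Delta^{1/p}$. The bound on $\|B\|_2$ gives $|G|\le\Delta^{1/2}$, so $\Delta>1$. Take $L=\lceil\Delta^{1/d}\rceil$. Then $\Delta\le L^d\le2^d\Delta$, which proves both claims. ∎

Place $n^{k-1}$ translates of the family $J_1,\dots,J_n$ at mutual distances greater than one, indexed by $(w_2,\dots,w_k)$. For a word $w$, let the *cell* $J_w$ and the cutoff $\psi_w$ be the copies of $J_{w_1}$ and $\psi_{w_1}$ in that translate. Let $J_F=\bigcup_{w\in F}J_w$.

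The matrix $(\langle S\psi_{w'}\rangle_{J_w})$ is $\mathbf B=B\otimes I^{\otimes(k-1)}$. Put $w^+=(w_2,\dots,w_k,w_1)$ and $(\Sigma y)_w=y_{w^+}$. Then
$$(\mathbf B\Sigma y)_w=\sum_lB_{w_1l}\,y_{(w_2,\dots,w_k,l)},\qquad\text{so}\qquad(\mathbf B\Sigma)^k=B^{\otimes k}. \tag{14}$$
This is the perfect shuffle factorization of a Kronecker power (see Davio (1981)).

We also need two profiles.

- The function $S^*1_{J_F}$ is continuous, so it differs from $1_{J_F}$ on a set of positive measure. Hence some $\phi\in C_c^\infty$ has $\langle S\phi-\phi\rangle_{J_F}>0$.
- The continuous function $S^*1_{J_F}-\gamma SS^*1_{J_F}$ has integral $(1-\gamma)|J_F|>0$. Hence some probability density $\pi\in C_c^\infty$ has $\langle S\pi-\gamma SS^*\pi\rangle_{J_F}>0$.

Let $G(\zeta)$ be the gain obtained with $S_\zeta$ in place of $S$. By continuity, there are $\zeta_0\in(0,1)$, $\Lambda>L^{d/p}$ and $\kappa>0$ such that, for $\zeta\in[\zeta_0,1]$ and all $\gamma'$ near $\gamma$,
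$$|G(\zeta)|\ge\Lambda,\qquad \langle S_\zeta\phi-\phi\rangle_{J_F}\ge\kappa,\qquad \langle S_\zeta\pi-\gamma'S_\zeta S_\zeta^*\pi\rangle_{J_F}\ge\kappa. \tag{15}$$
Choose $L_0$ so that the cells and the supports of $\phi$ and $\pi$ lie in $[-L_0,L_0]^d$.

### 4.2 The transition kernel

Put $\lambda=L^{1/k}$ and $h_j=\zeta_0^j$. Let $\xi_0=1/(8\lambda)$, and choose $\xi_0/\lambda<\xi_1<\xi_2<\xi_0$. The dilates $\lambda^{-t}\Omega$ of the shell $\Omega=\{\xi_2<|x|<\xi_0\}$ are disjoint. Choose disjoint cubes in $\Omega$ with sides $cj^{-2}$, $j\ge1$, for a small $c>0$.

**Trees of boxes.** Let $L_1$ be a large constant. For each sufficiently large $j$, let $n_j\ge2$ be the largest even integer with $L^{n_j}L_1h_j\le cj^{-2}$. Inside the $j$-th cube take a cube $\Omega_j$ of side $L^{n_j}L_1h_j$.

Tree $j$ has the root box $L^{-n_j}\Omega_j$ at level zero. A box $Q$ at level $t<kn_j$ has the single child $\lambda Q$, unless $k$ divides $t+1$. In that case its children are the $L^d$ congruent subcubes of $\lambda Q$. The boxes at level $kn_j$ are *terminal*. They have side $L_1h_j$ and tile $\Omega_j$. All boxes of all trees have disjoint interiors, and those of tree $j$ have sides between $L_1h_j$ and $LL_1h_j$.

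For a box $Q$ of tree $j$ with center $z_Q$, use the map $x\mapsto z_Q+h_jx$ to define cells $J_w^Q$, cutoffs $\psi_w^Q$ and a probability density $\pi^Q$. Set
$$\chi_Q(x)=\min\{1,\operatorname{dist}(x,Q^c)/h_j\},\qquad Q^\circ=\{x:\operatorname{dist}(x,Q^c)\ge(L+1)h_j\},$$
$$D_Q=\{x\in Q^\circ:|x-z_Q|>(L_0+2)h_j\}.$$
Choose $L_1$ so large that the central cube removed here lies in $Q^\circ$ and $|D_Q|\ge\lambda^{-d}|Q|$. If $h\le h_j$, then $\chi_Q=1$ on the window at every point of $Q^\circ$.

**Moves along a tree.** For a nonterminal box $Q$, let $D_Q^+$ be the union of the sets $D_{Q'}$ over its children $Q'$. Each cell has a target $\Theta_w^Q$:

- If $Q$ has one child $Q'$, then $\Theta_w^Q=J_{w^+}^{Q'}$.
- If $Q$ has $L^d$ children, then $\Theta_w^Q=\bigcup_{Q'}J_F^{Q'}$ for $w\in E$, and $\Theta_w^Q=D_Q^+$ otherwise.

For $x\in Q$ define
$$P_0g(x)=(1-\chi_Q(x))\,g(\lambda x)+\chi_Q(x)\langle g\rangle_{D_Q^+}+\sum_w\psi_w^Q(x)\big(\langle g\rangle_{\Theta_w^Q}-\langle g\rangle_{D_Q^+}\big).$$
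At all other points with $|x|\le\xi_1$, let $P_0g(x)=g(\lambda x)$. This is a Markov kernel because $\sum_w\psi_w^Q\le\chi_Q$.

**Moves within a terminal box.** For $x$ in a terminal box $Q$, let
$$P_1g(x)=(1-\chi_Q(x))\,g(x)+\chi_Q(x)\int g\,\pi^Q.$$
Elsewhere let $P_1g=g$.

**Restarts.** Take a Lipschitz function $0\le\alpha\le1-\eta$ that equals $1-\eta$ for $|x|\le\xi_0/\lambda$ and vanishes for $|x|\ge\xi_1$. Take a Lipschitz function $0\le u\le1$ that equals one on $\Omega$ and vanishes unless $\xi_1<|x|<1/8$. Choose $\tau>0$ so small that $\tau(1+L_1^d\|\pi\|_\infty)\le\eta/2$ and that (15) holds for
$$\gamma'=\frac{\gamma(1-\tau)}{1-\gamma\tau}.$$
The chain is
$$P(x,\cdot)=\alpha(x)P_0(x,\cdot)+\tau u(x)P_1(x,\cdot)+\big(1-\alpha(x)-\tau u(x)\big)\nu. \tag{16}$$
A step that uses the last component is called a *restart*.

**Lemma 4.2 (Regularity of the chain)** *There is a probability measure $\nu$ with density in $[\eta/2,2/\eta]$ for which $P$ preserves Lebesgue measure. Moreover, $P(x,dy)\ge\frac14\eta^2dy$ and $\operatorname{Lip}(Pg)\le C\operatorname{Lip}(g)$.*

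Proof:

We first show that the image of Lebesgue measure under $P_0$ has density at most one. The dilation contributes at most $\lambda^{-d}$. It contributes nothing to $Q'^\circ$ when $Q'$ has a parent $Q$, since $\chi_Q=1$ on $\lambda^{-1}Q'^\circ$. All other mass goes from a parent to these sets. A cell receives density at most $1$ in the single child case and at most $|E|/(L^d|F|)\le1$ in the other case. The set $D_Q^+$ receives density at most $|Q|/|D_Q^+|\le1$.

The image of Lebesgue measure under $P_1$ has density at most $1+L_1^d\|\pi\|_\infty$. Its image under $\alpha P_0+\tau uP_1$ therefore has a density $\iota\le1-\eta/2$. Give $\nu$ the density $(1-\iota)/\int(1-\iota)$. Since $\int\iota=\int(\alpha+\tau u)$, Lebesgue measure is invariant. The restart probability is at least $\eta/2$, which gives the minorization.

Finally, let $\operatorname{Lip}(g)\le1$, and subtract a constant so that $\nu(g)=0$. Then $\|g\|_\infty\le1$. The functions $P_0g-g(\lambda\,\cdot)$ and $P_1g-g$ vanish outside the boxes. On a box of tree $j$, each is a sum of boundedly many products of two factors. One factor is a bounded $C/h_j$-Lipschitz weight that vanishes on the boundary. The other is $O(h_j)$ and $\lambda$-Lipschitz. These products are uniformly Lipschitz and the boxes have disjoint interiors, so $\operatorname{Lip}(Pg)\le C$. ∎

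### 4.3 Propagation of errors

Given a small $h$, choose $j$ with $h_{j+1}<h\le h_j$ and put $\zeta=h/h_j$. Since $L^{n_j}$ is of order $j^{-2}/h$ and $j=O(\log(1/h))$,
$$\Lambda^{n_j}h^{d/p}\to\infty\qquad\text{as }h\to0. \tag{17}$$

**Lemma 4.3 (Amplification)** *Let $g$ be a bounded function that vanishes on $Q^\circ$ for every nonterminal box of tree $j$. Suppose $g(x)=g_0((x-z_Q)/h_j)$ on $Q^\circ$ for every terminal box of that tree, where $g_0$ is supported in $[-L_0-2,L_0+2]^d$ and $\langle g_0\rangle_{J_F}\ge0$. Then*
$$\sup\mathcal Rg\ge\Lambda^{n_j}\langle g_0\rangle_{J_F}-C\|g\|_\infty.$$

Proof:

Let $e=\mathcal Rg$, so that $e=g+\gamma S_hPe$. By (5), $|\nu(e)|\le C\|e\|_2\le C\|g\|_\infty$. We show by backward induction that there are numbers $c_t$ and vectors $y^t$ such that, for every box $Q$ at level $t$,
$$e=c_t\ \text{ on }D_Q,\qquad \langle e\rangle_{J_w^Q}=c_t+y_w^t.$$
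Write $\bar y^t$ for the average of $y^t$ over $F$.

If $Q$ is terminal, then on $Q^\circ$ the function $e-g$ equals the constant $\gamma\tau\int e\pi^Q+\gamma(1-\tau)\nu(e)$. Solving for this constant gives
$$c_{kn_j}=\frac{\gamma\tau\int g_0\pi+\gamma(1-\tau)\nu(e)}{1-\gamma\tau},$$
which does not depend on $Q$. Also $\bar y^{kn_j}=\langle g_0\rangle_{J_F}$.

If $Q$ is nonterminal and at level $t$, then on $Q^\circ$
$$e=\beta c_{t+1}+\gamma\eta\,\nu(e)+\beta\sum_w\tilde y_w\,S_h\psi_w^Q.$$
Here $\tilde y=\Sigma y^{t+1}$ if $Q$ has one child. Otherwise $\tilde y=\bar y^{t+1}1_E=\bar y^{t+1}\Sigma1_E$. The sum vanishes on $D_Q$. The claim thus holds with $c_t=\beta c_{t+1}+\gamma\eta\nu(e)$ and $y^t=\beta\mathbf B\tilde y$, where $\mathbf B$ is now formed from $S_\zeta$.

By (14), $\bar y^t=G(\zeta)\bar y^{t+k}$ whenever $k$ divides $t$. Since $n_j$ is even, $\bar y^0\ge\Lambda^{n_j}\langle g_0\rangle_{J_F}$. Since $\beta+\gamma\eta=\gamma<1$, we have $|c_0|\le C\|g\|_\infty$. The average of $e$ over the $F$-cells of the root is $c_0+\bar y^0$, which proves the lemma. ∎

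## 5 Lower bounds and divergence

We equip the chain (16) with two contribution functions, both without added noise. By lemma 4.2, both resulting problems are regular.

### 5.1 Amplification of smoothing bias

Define
$$V(x)=\sum_jh_j^s\sum_{Q\text{ terminal in tree }j}\phi\Big(\frac{x-z_Q}{h_j}\Big),\qquad r(x,y)=V(x)-\gamma V(y). \tag{18}$$
The bumps have disjoint supports and uniformly bounded $C^s$ norms, and their derivatives of order less than $s$ tend to zero as $j\to\infty$. Hence $V\in C^s$. By telescoping, $V$ is the value function of $r$.

**Lemma 5.1 (Smoothing bias)** *For the problem (18), $\sup(V_h-V)\ge h^{s-d/p}$ for all small $h$.*

Proof:

Apply lemma 4.3 to $g=S_hV-V$, for which $g_0=h_j^s(S_\zeta\phi-\phi)$ and $\|g\|_\infty\le Ch^s$. Then use (15) and (17). ∎

### 5.2 Amplification of sampling bias

Now take
$$r(x,y)=u(x)\big(Pu(x)-u(y)\big). \tag{19}$$
Here $\bar r=0$, so $V=V_h=0$. A step from $\Omega$ that is not a restart earns $-\kappa_1$, where $\kappa_1=(1-\tau)(1-\nu(u))>0$. The contribution is therefore correlated with later visits to the same box. The next lemma computes the resulting bias.

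**Lemma 5.2 (Shape of the sampling bias)** *For the problem (19), uniformly over the boxes of tree $j$ and $x\in Q^\circ$,*
$$mb_0(x)=O(\ell h^{-d/2})+\begin{cases}\dfrac{\kappa_1\tau}{1-\tau}\big(S_h\pi^Q-\gamma'S_hS_h^*\pi^Q\big)(x)&\text{if $Q$ is terminal,}\\[2mm] 0&\text{otherwise.}\end{cases}$$

Proof:

Write $mb_0(x)=\sum_{t=0}^\ell(\gamma I_t-I_t')$, where
$$I_t=\mathbb E\big[R_0K_h(x-X_t)\Gamma_{X_0}(X_{t+1})\big],\qquad I_t'=\mathbb E\big[R_0K_h(x-X_t)\Gamma_{X_0}(x)\big].$$
Since $\bar r=0$, we have $I_0'=0$. Applying (5) with $p=2$ to $K_h(\cdot-y)$, and to $S_hg$ for bounded $g$, gives
$$\sup_y\int|\Gamma_y(x')|\,dx'\le Ch^{-d/2},\qquad \sup_{x'}\int|\Gamma_y(x')|\,dy\le Ch^{-d/2}. \tag{20}$$

We first discard paths with restarts. On the event that one of the first $t$ steps is a restart, $(X_0,X_t)$ has a joint subprobability density at most $2/\eta$. This follows by conditioning on the first restart and using the invariance of Lebesgue measure. By the second bound in (20), this event contributes $O(h^{-d/2})$ to $I_t$ and $I_t'$. By the first bound, a restart at the step from $X_t$ to $X_{t+1}$ contributes $O(h^{-d/2})$ to $I_t$.

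We may thus restrict $I_t$ to paths with no restart in the first $t+1$ steps, and $I_t'$, for $t\ge1$, to paths with none in the first $t$ steps. If $R_0\ne0$, then $u(X_0)>0$. Such a path either stays at $X_0$ or stays in the terminal box containing $X_0$. It never enters a nonterminal box, which proves the second case.

Let $Q$ be terminal. Only paths starting at some $y\in Q$ contribute. On $Q^\circ$, the equation for $\Gamma_y$ reads
$$\Gamma_y=K_h(\cdot-y)+\gamma\tau\int\Gamma_y\pi^Q+\gamma(1-\tau)\nu(\Gamma_y).$$
By (20), it follows that on $Q^\circ$
$$\Gamma_y=K_h(\cdot-y)+\frac{\gamma\tau}{1-\gamma\tau}S_h^*\pi^Q(y)+O(h^{-d/2}).$$
This applies at $x$. It also applies at $X_{t+1}$, because $K_h(x-X_t)\ne0$ implies $\chi_Q(X_t)=1$. The remainder contributes $O(h^{-d/2})$, since $\mathbb E|K_h(x-X_t)|\le C$.

The main term vanishes unless $\chi_Q(y)=1$. From such a $y$, each step avoids a restart with probability $\tau$ and then produces an independent draw from $\pi^Q$. On these paths $R_0=-\kappa_1$. Using $\int S_h^*\pi^Q=1$, we find, up to $O(h^{-d/2})$,
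$$I_0=-\frac{\kappa_1\tau}{1-\gamma\tau}S_hS_h^*\pi^Q(x),\qquad I_t=-\frac{\kappa_1\tau^{t+1}}{1-\gamma\tau}S_h\pi^Q(x),\qquad I_t'=-\frac{\kappa_1\tau^t}{1-\gamma\tau}S_h\pi^Q(x)\quad(t\ge1).$$
Thus $\gamma I_t-I_t'=\kappa_1\tau^tS_h\pi^Q(x)+O(h^{-d/2})$ for $t\ge1$. Summing over $t$ proves the first case, since the tail $\tau^\ell$ is negligible. ∎

### 5.3 The exact exponent

**Theorem 5.1 (Matching lower bound)** *Suppose assumption 2.2 holds and $\gamma\int|K|>1$.*

*a. If $\rho>0$, then for every $\epsilon>0$ there is a regular problem, not depending on $m$, on which $\mathbb P(\|\hat V-V\|_\infty\ge m^{-\rho-\epsilon})\to1$.*

*b. If $\rho<0$, there is a regular problem on which $\|\hat V-V\|_\infty\to\infty$ and $\|\hat V-V\|_2\to0$ in probability. If $\rho_3<0$, it can be chosen with $V\equiv0$.*

Proof:

It suffices to prove part a for small $\epsilon$ and up to a constant factor. The $L^2$ statement is in theorem 3.1.

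*The term $\rho_2$.* Take i.i.d. uniform states, $r=0$ and random signs $\varepsilon_i$. On $\mathcal G$, the equation $\hat A\hat V=\hat r$ gives $|\hat r(0)|\le C\|\hat V\|_\infty$. By the Lindeberg central limit theorem, $\hat r(0)/\delta$ converges to a centered normal variable with variance $\int K^2$. This proves part a when $\rho=\rho_2$.

*The term $\rho_3$.* Suppose $\rho_3<\rho_2$. Put $c_0=\frac12\min\{ad,1-ad\}$ and $c_1=c_0\theta$. These numbers do not depend on $p$. Take $\epsilon<\min\{c_1/2,\rho_2-\rho_3\}$, choose $p>p^*$ with $ad(\theta-1/p)\le\epsilon$, and use the problem (19). Then $\bar V=\mathcal Rb$.

On the sets $Q^\circ$ of tree $j$, let $b_1$ be the explicit term of lemma 5.2 divided by $m$. Elsewhere let $b_1=b_0$. Then $\|b_1\|_\infty\le C\ell\delta^2$, and lemma 4.3 applies with
$$g_0=\frac{\kappa_1\tau}{(1-\tau)\,mh_j^d}\big(S_\zeta\pi-\gamma'S_\zeta S_\zeta^*\pi\big).$$
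By (15) and (17), for large $m$,
$$\sup\mathcal Rb_1\ge\delta^2h^{-d/p}\ge m^{-\rho_3-\epsilon}.$$

Lemmas 3.4 and 5.2 give $\|b-b_1\|_2\prec\delta^2m^{-c_0}$ and $\|b-b_1\|_\infty\prec\delta^2M$. Hence $\|b-b_1\|_q\prec\delta^2Mm^{-2c_0/q}$ for $2\le q<p^*$. Apply (5) and let $q\uparrow p^*$. Since $2c_1\le ad\theta$,
$$\|\mathcal R(b-b_1)\|_\infty\prec\delta^2M\big(1+h^{-d\theta}m^{-2c_1}\big)\le2Mm^{-\rho_3-2c_1}.$$
Consequently $\|\bar V\|_\infty\ge m^{-\rho_3-\epsilon}(1-Mm^{-c_1})$ for large $m$. Considering separately whether or not $M\le m^{c_1}/2$, we obtain
$$\|\bar V\|_\infty\ge\tfrac13\min\{m^{-\rho_3-\epsilon},\,m^{c_1}\}.$$
Because $\rho_3+\epsilon<\rho_2$, lemma 3.3 gives $\|\hat V\|_\infty\ge\frac12\|\bar V\|_\infty$ with overwhelming probability. This proves part a when $\rho=\rho_3<\rho_2$. If $\rho_3<0$, taking also $\epsilon<-\rho_3$ proves part b with $V\equiv0$.

*The term $\rho_1$.* Use the problem (18), with $p$ so close to $p^*$ that lemma 5.1 gives $\|V_h-V\|_\infty\ge m^{-\rho_1-\epsilon}$. If $0<\rho_1<\min\{\rho_2,\rho_3\}$ and $\epsilon$ is small, then $M$ is bounded and the errors in (13) are of lower order. This completes part a.

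If $\rho_1<0\le\rho_3$, take $\epsilon<-\rho_1$. By (13), $\|V_h\|_\infty\prec M$, so $M\to\infty$. Lemma 3.3 then gives $\|\hat V\|_\infty\to\infty$ in probability. This completes part b. ∎

**Corollary 5.1 (Thresholds and best exponent)** *Under the assumptions of theorem 5.1, put $\sigma=s-d\theta$. If $\sigma>0$ and $a<1/(d+d\theta)$, the estimate converges uniformly in probability on every problem satisfying assumption 2.1. If $\sigma<0$ or $a>1/(d+d\theta)$, it diverges on some regular problem. For $\sigma>0$, the best worst-case exponent over $a\in(0,1/d)$ is*
$$\frac{\sigma}{d+\max\{2\sigma,s\}}.$$

Proof:

The first two statements describe the sign of $\rho$. As $a$ increases, $\rho_1$ increases and the other two terms decrease. The term $\rho_1$ meets $\rho_2$ at $a=1/(d+2\sigma)$ and $\rho_3$ at $a=1/(d+s)$. The maximum of $\rho$ is at the earlier meeting point. ∎

For $s=1$ and $d\ge3$, the sign of $\sigma$ is that of $1-\gamma N(d)$. This is the criterion stated in the introduction.

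The divergence can also spoil policy improvement at the bandwidths that Ma & Powell allow.

**Corollary 5.2 (Failure of a greedy step)** *Under the assumptions of theorem 5.1, let $s<d\theta$ and $a<1/(2d)$. There is a continuous decision problem whose optimal policy defines a regular problem and has the following property. After this policy is evaluated by (2), the greedy policy loses at least a fixed positive amount at every post-decision state, with probability tending to one.*

Proof:

Use (18) with $d/p>s$. After the post-decision state $x$, a proposal $y\sim P(x,\cdot)$ arrives, giving the pre-decision state $(x,y)$. The decision $v$ is the next post-decision state and earns $V(x)-\gamma V(v)-\operatorname{dist}(v,y)^2$. By telescoping, $v=y$ is optimal and has post-decision value $V$. The greedy decision maximizes $\gamma(\hat V-V)(v)-\operatorname{dist}(v,y)^2$.

We have $M\le Ch^{-d/2}$, and $\delta h^{-d/2}$ is a negative power of $m$. So (13) gives $\|\hat V-V_h\|_\infty\to0$ in probability. For $|v|\ge1/4$ we have $(V_h-V)(v)=\gamma\nu(V_h-V)\to0$, whereas $\sup(V_h-V)\to\infty$. With probability tending to one, every greedy decision therefore satisfies $|v|<1/4$.

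Each proposal satisfies $|y|\ge3/8$ with probability at least $\eta^2/16$, and the greedy decision then costs at least $1/64$. ∎

### 5.4 Fourth order kernels

We finally show that $\theta$ approaches its largest possible value for fourth order kernels with $N(2)=1$. The underlying fact, that differential operators of order above two are not $L^p$ dissipative for $p\ne2$, is due to Langer & Maz'ya (1999). We include a proof of the case we need.

**Proposition 5.1** *Let $K$ be a smooth compactly supported kernel with integral one and $N(2)=1$. If its moments of orders one, two and three vanish, then $N(p)>1$ for all $p>2$. Hence $\theta\to1/2$ as $\gamma\to1$.*

Proof:

By convexity it suffices to consider $2<p<3$. Suppose $N(p)\le1$. Testing on $g(x_1)$ times the indicator of a large cube in the other coordinates shows that convolution with the first marginal of $K$ is a contraction on $L^p(\mathbb R)$.

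This marginal is continuous, compactly supported and nonzero, so some moment of positive order is nonzero. Let $n\ge4$ be the least such order. Rescaling the kernel and expanding to leading order gives a constant $c\ne0$ such that
$$\mathcal J(g)=c\int g^{(n)}|g|^{p-2}g\le0\qquad\text{for all }g\in C_c^\infty(\mathbb R).$$
Since $t^{p-1}$ is not a polynomial, a first variation gives a small $w\in C_c^\infty(1,2)$ with $\mathcal J_0=c\int w^{(n)}(t+w)^{p-1}dt>0$. Let $g(t)=t$ on $[0,1]$. Then
$$\mathcal J\big(g+\epsilon w(\cdot/\epsilon)\big)=\mathcal J(g)+\epsilon^{p+1-n}\mathcal J_0\to\infty\qquad\text{as }\epsilon\to0,$$
which is a contradiction. ∎

An example is $K=2K_0-K_0*K_0$, where $K_0$ is the self-convolution of a smooth even density with small support. Take $s=4$ and let $\gamma\to1$. The best exponent tends to $(8-d)/16$ for $d\le4$ and to $(8-d)/(8+2d)$ for $4\le d\le8$. By theorem 3.1, an even non-negative kernel attains $2/(4+d)$. So for $\gamma$ near one, the fourth order kernel has the worse guarantee when $d\ge5$, and it can diverge for every $a\in(0,1/d)$ when $d\ge9$.

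## 6 Conclusion

Under assumptions 2.1 and 2.2, and when $\gamma\int|K|>1$, the single number $p^*$ determines the worst-case uniform error exponent of kernel-smoothed on-policy evaluation. Negative weights can amplify both the smoothing bias and the bias from reusing the trajectory. The second effect moves the bandwidth threshold and can cause divergence when there is no approximation error at all.

The lower bounds concern the estimate (2) with a fixed kernel, and they are not lower bounds for all estimators. A kernel chosen so that $\gamma\int|K|\le1$ has $\theta=0$ and avoids both losses. The Lipschitz constants of our examples depend on $\epsilon$. We have not settled the boundary case $\rho=0$, or the exponent when the Lipschitz constant of the dynamics is prescribed in advance.

## References

Amortila, P., Jiang, N. & Szepesvári, C. (2023), The optimal approximation factors in misspecified off-policy value function estimation, *in* 'International Conference on Machine Learning', pp. 768–790.

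Boucheron, S., Bousquet, O., Lugosi, G. & Massart, P. (2005), 'Moment inequalities for functions of independent random variables', *Annals of Probability* **33**(2), 514–560.

Bousquet, O. & Elisseeff, A. (2002), 'Stability and generalization', *Journal of Machine Learning Research* **2**, 499–526.

Chen, X. & Qi, Z. (2022), 'On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation', arXiv:2201.06169.

Davio, M. (1981), 'Kronecker products and shuffle algebra', *IEEE Transactions on Computers* **C-30**(2), 116–125.

Duan, Y., Wang, M. & Wainwright, M. (2021), 'Optimal policy evaluation using kernel-based temporal difference methods', arXiv:2109.12002.

Gordon, G. (1995), Stable function approximation in dynamic programming, *in* 'International Conference on Machine Learning', pp. 261–268.

Langer, M. & Maz'ya, V. (1999), 'On $L^p$-contractivity of semigroups generated by linear partial differential operators', *Journal of Functional Analysis* **164**(1), 73–109.

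Ma, J. & Powell, W. (2010), 'Convergence analysis of kernel-based on-policy approximate policy iteration algorithms for Markov decision processes with continuous, multidimensional states and actions', manuscript, Princeton University.

Mannor, S., Simester, D., Sun, P. & Tsitsiklis, J. (2007), 'Bias and variance approximation in value function estimates', *Management Science* **53**(2), 308–322.

Maran, D. & Szepesvári, C. (2026), 'Beyond least squares: Uniform approximation and the hidden cost of misspecification', arXiv:2612.22499.

Meyers, N. (1963), 'An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations', *Annali della Scuola Normale Superiore di Pisa* **17**(3), 189–206.

Ormoneit, D. & Sen, Ś. (2002), 'Kernel-based reinforcement learning', *Machine Learning* **49**(2), 161–178.

Stone, C. (1982), 'Optimal global rates of convergence for nonparametric regression', *Annals of Statistics* **10**(4), 1040–1053.

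Tropp, J. (2015), 'An introduction to matrix concentration inequalities', *Foundations and Trends in Machine Learning* **8**(1–2), 1–230.

Tsitsiklis, J. & Van Roy, B. (1997), 'An analysis of temporal-difference learning with function approximation', *IEEE Transactions on Automatic Control* **42**(5), 674–690.

Xu, X., Hu, D. & Lu, X. (2007), 'Kernel-based least squares policy iteration for reinforcement learning', *IEEE Transactions on Neural Networks* **18**(4), 973–992.
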